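# A branch-and-merge algorithm that encloses optimal point mappings of Hölder smooth parametric problems with the optimal complexity exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case complexity exponent of enclosing the graph of the optimal point mapping of a nonconvex problem with $n$ variables, $r$ parameters and parameter-dependent constraints. The data are fixed locally Lipschitz semialgebraic expressions in black-box functions of Hölder smoothness $\alpha\ge1$ in the variables and $\beta\ge1$ in the parameters. In fixed dimension and in a real-number model, a new algorithm (P-BAM) computes an enclosure with tolerance $\varepsilon$ in the constraint and in the improvement function in $O(\varepsilon^{-\max\{n/\alpha+r/\beta,\;r\}})$ steps. A polylogarithmic factor is added if the two exponents coincide. This exponent is optimal for deterministic methods that use function values and parameter boxes, whereas solving one instance per grid parameter gives the exponent $n/\alpha+r$. No convexity, monotonicity or constraint qualification is assumed. With one more logarithmic factor, optimistic bilevel problems are solved to the same tolerances. The proof shows that small boxes carry only few essentially different subproblems, so that their solutions can be shared between parameters.

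## 1 Introduction

We study the work that is needed to solve all members of a family of nonconvex optimization problems

$$P(t):\qquad \min_x\ f(x,t)\qquad\text{s.t.}\qquad x\in X,\quad \omega(x,t)\le0,$$

where $X=[0,1]^n$, $t\in T=[0,1]^r$ and $n,r\ge1$. With the set $S(t)$ of globally minimal points of $P(t)$, the object to be enclosed is

$$\mathcal S:=\{(x,t)\in X\times T\mid x\in S(t)\}.$$

Schwarze and Stein [17] enclose $\mathcal S$ by the branch-and-bound method P-ICGO. They prove finite termination under a regularity assumption, but no complexity bound, and their experiments meet a barrier at $n+r=4$. They suggest passing information along the hierarchy of boxes, and using such enclosures inside bilevel solvers. This raises the question of how expensive the task really is. For data of smoothness $\alpha$, one instance costs order $\varepsilon^{-n/\alpha}$ in the worst case [15], and a parameter grid of width $\varepsilon$ has order $\varepsilon^{-r}$ points. Must these costs be multiplied?

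We show that they need not be, as soon as the smoothness in $t$ exceeds one. Suppose that $f$ and $\omega$ are fixed locally Lipschitz semialgebraic expressions in $x$, $t$ and a black-box function $\phi(x,t)$. Let $\phi$ have Hölder smoothness $\alpha\ge1$ in $x$ and $\beta\ge1$ in $t$. We write $\beta=\infty$ if $\phi$ is polynomial in $t$ or independent of $t$. Put

$$\mu:=\frac n\alpha+\frac r\beta,\qquad N(\varepsilon):=\begin{cases}\varepsilon^{-\max\{\mu,r\}},&\mu\ne r,\\ \varepsilon^{-r}\log_2^{\,r+1}(1/\varepsilon),&\mu=r.\end{cases}\tag{1}$$

For fixed dimensions, and with the tolerances and the cost model of Section 2, we prove the following.

- Any $M$ instances, presented one at a time, are solved to tolerance $\varepsilon$ in $O(M+N(\varepsilon))$ steps in total (Theorem 3.5 and Corollary 3.6).
- An enclosure of $\mathcal S$, described by two inequalities over each parameter box, is computed in $O(N(\varepsilon))$ steps (Theorem 4.2).
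- Optimistic bilevel problems with lower level $P(t)$ and leader's data of the same type are solved to tolerance $\varepsilon$ in $O(N(\varepsilon)\log(1/\varepsilon))$ steps (Theorem 4.3).
- For deterministic methods based on values of $\phi$, the exponent is optimal for such enclosures. For bilevel problems it is optimal if $\mu\ge r$ (Theorem 4.4).

The table lists the exponents of $1/\varepsilon$ in three cases.

| black-box part of the data | one instance per grid parameter | P-BAM |
|---|---|---|
| Lipschitz in $x$, independent of $t$ | $n+r$ | $\max\{n,r\}$ |
| Lipschitz gradient in $x$, independent of $t$ | $n/2+r$ | $\max\{n/2,r\}$ |
| Lipschitz gradients in $x$ and in $t$ | $n/2+r$ | $\max\{(n+r)/2,r\}$ |

In particular, for $\beta=\infty$ and $r<n/\alpha$, the whole mapping has the same worst-case order of cost as one instance. For $\mu\ge r$, the bilevel problem has the same exponent as the minimization of a single function over $X\times T$.

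It is classical that $O(\varepsilon^{-\mu})$ values determine $\phi$ up to $\varepsilon$. Our bounds also cover all the work of turning these values into optimal points. They are asymptotic worst-case bounds. Their constants are not estimated and may be very large, and we report no experiments.

Section 2 fixes the setting and discusses earlier work. Section 3 develops the parametric branch-and-merge algorithm P-BAM. Section 4 derives the results on enclosures and bilevel problems, together with the lower bounds.

## 2 Preliminaries

Section 2.1 specifies the enclosures, Section 2.2 describes the problem class and the cost model, and Section 2.3 reviews related methods. Throughout, $\|\cdot\|$ is the maximum norm.

### 2.1 Optimal point mappings and their enclosures

Following [17, 18], we use the improvement function

$$\psi(x,s,t):=\max\{\omega(x,t),\ f(x,t)-f(s,t)\}.$$

For $\varepsilon\ge0$ let

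$$\mathcal R^\varepsilon:=\Big\{(s,t)\in X\times T\ \Big|\ \omega(s,t)\le\varepsilon,\ \ \min_{x\in X}\psi(x,s,t)\ge-\varepsilon\Big\}.$$

The set $\mathcal R:=\mathcal R^0$ is the one that P-ICGO approximates. It always contains $\mathcal S$, and it equals $\mathcal S$ under [17, Assumption 2.2]. The compact sets $\mathcal R^\varepsilon$ decrease to $\mathcal R$ as $\varepsilon\downarrow0$.

**Definition 2.1.** *An* $\varepsilon$-table *consists of finitely many boxes $T_i$ with union $T$, and points $y_i\in X$, such that*

$$\mathcal E:=\bigcup_i\{(s,t)\in X\times T_i\mid \omega(s,t)\le0,\ \psi(y_i,s,t)\ge0\}$$

*satisfies $\mathcal R\subseteq\mathcal E\subseteq\mathcal R^\varepsilon$. An* $\varepsilon$-list *is a finite list $\mathcal O$ of boxes with $\mathcal R\subseteq\bigcup_{B\in\mathcal O}B\subseteq\mathcal R^\varepsilon$.*

The inclusion $\mathcal R\subseteq\mathcal E$ holds for any choice of the $y_i$. A table replaces the global minimization in the definition of $\mathcal R$ by one comparison.

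**Remark 2.2.** Let $v_\varepsilon(t):=\inf\{f(x,t)\mid x\in X,\ \omega(x,t)<-\varepsilon\}$. Then $\mathcal R^\varepsilon=\{\omega\le\varepsilon,\ f\le v_\varepsilon+\varepsilon\}$, while [17] uses $\mathcal R_{\varepsilon,\delta}=\{\omega\le\delta,\ f\le v_0+\varepsilon\}$. Our tolerance is therefore weaker in general. If $v_\varepsilon\le v_0+\Lambda\varepsilon$ on $T$, then $\mathcal R^\varepsilon\subseteq\mathcal R_{(1+\Lambda)\varepsilon,\varepsilon}$, and we obtain the guarantee of [17].

Without some such condition, finitely many function values cannot give that guarantee. For $f=x_1$ and $\omega\equiv0$ we have $\mathcal R=X\times T$. A small negative bump in $\omega$, placed in $\{x_1<1/4\}$ away from the evaluation points, changes the relaxation to a set $\mathcal R_{\varepsilon,\delta}\subseteq\{x_1\le1/4+\varepsilon\}$.

### 2.2 The problem class and the cost model

Fix $K\ge1$. For $1\le\gamma<\infty$ and $m=\lceil\gamma\rceil-1$, a function on a cube *has smoothness* $\gamma$ if its partial derivatives of orders $0,\dots,m$ are bounded by $K$, and those of order $m$ are Hölder continuous with exponent $\gamma-m$ and constant $K$. Thus $\gamma=1$ means Lipschitz continuity, and $\gamma=2$ means a Lipschitz gradient. *Smoothness* $\infty$ means that the function is a polynomial whose degree is at most a fixed positive integer.

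**Assumption 2.3.** *There are $\alpha\in[1,\infty)$, $\beta\in[1,\infty]$ and $\phi:X\times T\to\mathbb R^k$ with the following properties.*

*a) We have $f(x,t)=F(x,\phi(x,t),t)$ and $\omega(x,t)=W(x,\phi(x,t),t)$, with fixed locally Lipschitz semialgebraic functions $F,W:X\times\mathbb R^k\times T\to\mathbb R$.*

*b) Each component of $\phi$ has smoothness $\alpha$ in $x$ for every $t$, and smoothness $\beta$ in $t$ for every $x$.*

**Example 2.4.** A problem with smooth functions $f,\omega_1,\dots,\omega_q$ is covered by $\phi=(f,\omega_1,\dots,\omega_q)$, with $W$ the maximum of the last $q$ components. A dynamic programming step

$$\min_x\{c(x,t)+V(x)\mid x\in X,\ \omega(x,t)\le0\}$$

with Lipschitz semialgebraic $c,\omega$ and an arbitrary Lipschitz function $V$ is covered by $\phi=V$, $\alpha=1$, $\beta=\infty$.

A *step* is one of the following operations:

- an evaluation of $\phi$;
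- an evaluation of a semialgebraic map from a finite list that does not depend on $\phi$ or $\varepsilon$;
- the rounding of a number of size $\varepsilon^{-O(1)}$ to an integer;
- an access to a dictionary whose keys have $O(\log(1/\varepsilon))$ bits.

A fixed semialgebraic map can be evaluated by a bounded number of arithmetic operations, comparisons and root computations for polynomials of bounded degree [3]. If rounding and dictionaries are implemented by comparisons, our bounds grow by a factor $O(\log(1/\varepsilon))$.

Hidden constants may depend on the dimensions, on $\alpha,\beta,K$, on the degree bound and on the fixed semialgebraic functions. They never depend on $\phi$, $\varepsilon$ or $M$. We freely use quantifier elimination, semialgebraic choice, and the fact that semialgebraic maps do not increase dimension [3, 7].

### 2.3 Related methods

Nearly linear algorithms for entire optimal point mappings are known for special structures. These include totally monotone matrices [2], the discrete Legendre transform [11], and separable convex costs on grids [10]. They rely on monotonicity of the optimal points, which is absent here.

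For general data, one may approximate $\phi$ by polynomials on small boxes and form the lower envelope of the local value functions. For $r=1$, Davenport–Schinzel theory [19] then gives a bound close to ours. For $r\ge2$, however, an envelope of $m$ such functions can have order $m^r$ pieces, and the general data structures for fast exact queries [1] are correspondingly large. For global bilevel methods such as [13], we know of no bound comparable to (1).

Three ideas below are borrowed. Storing solved subproblems in a search tree is classical [14]. Pairing small boxes in one variable with a coarse resolution in the other underlies the fast approximate Radon transform [5], the butterfly algorithm [6] and approximate halfspace range searching [8]. The last is the closest precedent for Section 3.5. Combining local polynomial models with uniform bounds for semialgebraic sets is Yomdin's method [20, 21].

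The new ingredient is the merging test of Lemma 3.4. It applies to optimization problems with arbitrary semialgebraic constraints and to models of any order.

## 3 The branch-and-merge algorithm

Section 3.1 introduces local models, and Section 3.2 shows when two parameters can share a solution. The algorithm is defined in Section 3.3 and analyzed in Section 3.4. Section 3.5 gives an elementary version for a subclass of problems.

We combine objective and constraints in a semialgebraic function

$$G:X\times\mathbb R^k\times T\to\mathbb R\cup\{+\infty\}$$

that is lower semicontinuous in $(x,z)$ for each $t$. The task is to minimize $G(x,\phi(x,t),t)$ over $x$. The function $G$ may also depend semialgebraically on further real constants that stay fixed during a run. All bounds are uniform in these constants.

### 3.1 Polynomial models

A *box of level* $j\ge0$ is a product $B=B_x\times B_t$ of closed dyadic cubes in $X$ and $T$, with edge lengths $2^{-\lceil j/\alpha\rceil}$ and $2^{-\lceil j/\beta\rceil}$. Here $j/\infty=0$, and a box is always considered together with its level. There are at most $2^{n+r}2^{\mu j}$ boxes of level $j$. We write $\xi\in[0,1]^n$ and $\tau\in[0,1]^r$ for the affinely normalized coordinates of $x\in B_x$ and $t\in B_t$.

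**Lemma 3.1.** *Under Assumption 2.3b there is a constant $H>0$ such that the following holds with $H_j:=2^{-j}H$. For every box $B$ of level $j$, one can compute in $O(1)$ steps a polynomial map $P_B(\xi,\tau)$ of bounded degree whose remainder $R_B:=\phi-P_B$ satisfies*

$$\|R_B(\xi,\tau)\|\le H_j,\qquad \|R_B(\xi,\tau)-R_B(\xi',\tau')\|\le H_j\big(\|\xi-\xi'\|+\|\tau-\tau'\|\big).$$

*Proof.* We work in normalized coordinates. For fixed $\tau$, Taylor's theorem gives $\phi(\cdot,\tau)=p+e$. Here $p$ is a polynomial of degree at most a constant $d$, and both the supremum norm and the Lipschitz constant of $e$ are $O(2^{-\alpha\lceil j/\alpha\rceil})=O(2^{-j})$. The same holds in $\tau$ for fixed $\xi$, with $e=0$ if $\beta=\infty$.

Let $I_x$ and $I_t$ be tensor product interpolation of degree $d$ in each coordinate of $\xi$ and $\tau$, respectively, at fixed nodes. These operators are bounded in the supremum norm and reproduce the polynomials $p$. For $P_B:=I_xI_t\phi$ we obtain

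$$R_B=(\phi-I_x\phi)+I_x(\phi-I_t\phi)=O(2^{-j}).$$

For fixed $\tau$, the function $R_B(\cdot,\tau)-e=p-P_B(\cdot,\tau)$ is a polynomial of bounded degree with supremum norm $O(2^{-j})$. By equivalence of norms, its Lipschitz constant is $O(2^{-j})$ as well. This proves the Lipschitz estimate in $\xi$, and the argument for $\tau$ is the same. $\square$

We call $\|z-\phi(x,t)\|$ the *defect* of a pair $(x,z)$ at $t$. Let $U:=[0,1]^n\times[0,1]^k$. For a box $B$ of level $j$, $t\in B_t$ and $u=(\xi,\zeta)\in U$, define

$$\Phi_{B,t}(u):=\big(x,\ P_B(\xi,\tau)+4H_j(2\zeta-\mathbf 1)\big),\qquad g_{B,t}(u):=G(\Phi_{B,t}(u),t).$$

Here $x\in B_x$ has the normalized coordinate $\xi$, and $\mathbf 1$ is the vector of ones. The map $\Phi_{B,t}$ is injective. Lemma 3.1 yields

$$\{(x,z)\mid x\in B_x,\ \text{defect}\le3H_j\}\ \subseteq\ \Phi_{B,t}(U)\ \subseteq\ \{(x,z)\mid x\in B_x,\ \text{defect}\le5H_j\}.\tag{2}$$

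The defect of $\Phi_{B,t}(u)$ is $e_{B,t}(u):=\|4H_j(2\zeta-\mathbf 1)-R_B(\xi,\tau)\|$. Hence

$$|e_{B,t}(u)-e_{B,t'}(u')|\le 9H_j\|u-u'\|+H_j\|\tau-\tau'\|.\tag{3}$$

By (3), a displacement of size $\varepsilon/H_j$ in $U$ changes the defect only by $O(\varepsilon)$. Subproblems on small boxes therefore need to be distinguished only coarsely.

### 3.2 Merging tests

We use the parametrization theorem of Yomdin and Gromov [9, 20] in the cellular form of Binyamini and Novikov [4]. A *basic cell* in $\mathbb R^\ell$ is a product of $\ell$ factors, each equal to $(0,1)$ or $\{0\}$. A *chart* is a $C^1$ map from a basic cell to $\mathbb R^\ell$ with two properties. Its first partial derivatives are bounded by one in absolute value. Its $i$-th component depends only on the first $i$ variables and is strictly increasing in the $i$-th one.

**Theorem 3.2** (see [4])**.** *Let $Y\subseteq\mathbb R^p\times[0,1]^\ell$ be semialgebraic, with fibers $Y_a$. There are finitely many semialgebraic sets $A_i\subseteq\mathbb R^p$, basic cells $C_i$ and semialgebraic maps $\pi_i:A_i\times C_i\to\mathbb R^\ell$ such that $\pi_i(a,\cdot)$ is a chart for $a\in A_i$, and*

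$$Y_a=\bigcup_{i:\,a\in A_i}\pi_i(a,C_i)\qquad\text{for all }a\in\mathbb R^p.$$

The result in [4] holds for a single set over any real closed field. The form for families follows by the usual compactness argument, as in [16]. Indeed, for fixed defining formulas, the existence of coefficients that turn them into charts covering exactly $Y_a$ is a first-order condition on $a$. Over every real closed extension of $\mathbb R$, each $a$ satisfies one such condition. Hence finitely many conditions suffice, and the coefficients can be chosen semialgebraically.

The next result sorts the members of an $r$-parameter family of sets into $O(\eta^{-r})$ classes of Hausdorff diameter at most $\eta$. No continuity in the parameter is required.

**Proposition 3.3.** *Let $Z(a,\tau)\subseteq[0,1]^m$, with $(a,\tau)\in\mathbb R^p\times[0,1]^r$, be a semialgebraic family. There are a bounded semialgebraic map $\Sigma(a,\tau)$ and a constant $C$ such that, for all $a$ and all $\eta\in(0,1]$:*

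*a) the integer vector $\lfloor\Sigma(a,\tau)/\eta\rfloor$ takes at most $C\eta^{-r}$ values as $\tau$ varies;*

*b) if it takes the same value at $\tau$ and $\tau'$, then $\|\tau-\tau'\|\le\eta$, and every point of $Z(a,\tau')$ is within distance $\eta$ of a point of $Z(a,\tau)$.*

*Proof.* Apply Theorem 3.2 to $Y_a=\{(\tau,z)\mid z\in Z(a,\tau)\}$. Split $C_i=C_i'\times C_i''$ after the first $r$ coordinates. Then

$$\pi_i(a,\sigma,\varsigma)=\big(\pi_i'(a,\sigma),\ \pi_i''(a,\sigma,\varsigma)\big),\qquad \sigma\in C_i',\ \varsigma\in C_i'',$$

and $\pi_i'(a,\cdot)$ is injective. Call $i$ *active* at $(a,\tau)$ if $a\in A_i$ and $\tau=\pi_i'(a,\sigma_i)$ for some, necessarily unique, $\sigma_i=\sigma_i(a,\tau)$. We have

$$Z(a,\tau)=\bigcup_{i\text{ active}}\pi_i''\big(a,\sigma_i(a,\tau),C_i''\big).\tag{4}$$

Put $\Sigma_i:=(1,\sigma_i)$ if $i$ is active and $\Sigma_i:=0$ otherwise. Let $\Sigma:=r\cdot(\tau,\Sigma_1,\Sigma_2,\dots)$.

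For b), equal rounded values imply $\|\Sigma(a,\tau)-\Sigma(a,\tau')\|<\eta\le1$. Thus $\|\tau-\tau'\|\le\eta$, the same indices are active at $\tau$ and $\tau'$, and the corresponding points $\sigma_i$ differ by at most $\eta/r$. The cell $C_i'$ is convex, so the mean value theorem shows that the values of $\pi_i''$ at a common $\varsigma$ differ by at most $\eta$. Now (4) gives b).

For a), the images of $\Sigma(a,\cdot)/r$ form a semialgebraic family of subsets of a unit cube, each of dimension at most $r$. Apply Theorem 3.2 to this family. Charts are injective, so the cells that occur have dimension at most $r$. Each is covered by $O(\eta^{-r})$ convex pieces of diameter at most $\eta$. The image of a piece has diameter $O(\eta)$ and contributes $O(1)$ rounded values. $\square$

We apply this to sets that record where a point cannot be improved. As in the improvement function, the objective level is specified by a point. It therefore does not count as an additional parameter. Write

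$$U(u,\lambda):=\{u'\in U\mid\|u'-u\|\le\lambda\}.$$

**Lemma 3.4** (Merging test)**.** *For every box $B$, $t\in B_t$ and $\eta\in(0,\frac12]$, one can compute from $P_B$ an integer vector $\kappa_\eta(B,t)$, the* key, *by evaluating and rounding a fixed semialgebraic map. The keys have entries of size $O(1/\eta)$ and the following properties.*

*a) For fixed $B$ and $\eta$ there are $O(\eta^{-r})$ keys, uniformly in $B$.*

*b) If $t$ and $t'$ have the same key, then $\|\tau-\tau'\|\le\eta$, and for all $w,u\in U$*

$$g_{B,t'}(w)\le\min_{U(u,2\eta)}g_{B,t'}\qquad\Longrightarrow\qquad\min_{U(w,\eta)}g_{B,t}\le g_{B,t}(u).\tag{5}$$

*Proof.* Let the vector $a$ collect the corners of $B$, the number $H_j$, the coefficients of $P_B$ and the constants in $G$. Its length is fixed, and $g_{B,t}(u)$ is one fixed semialgebraic function of $(a,\tau,u)$. By quantifier elimination, the sets

$$Z(a,\tau):=\{(w,u,\lambda)\in U\times U\times[0,1]\mid g_{B,t}(w)\le g_{B,t}(u')\text{ for all }u'\in U(u,\lambda)\}$$

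form a semialgebraic family. We take $Z(a,\tau)=\emptyset$ if $a$ does not describe a box in $X\times T$. Define $\kappa_\eta(B,t):=\lfloor\Sigma(a,\tau)/\eta\rfloor$ with $\Sigma$ from Proposition 3.3. Only (5) remains to be shown.

Its premise says that $(w,u,2\eta)\in Z(a,\tau')$. Hence some $(\tilde w,\tilde u,\lambda)\in Z(a,\tau)$ satisfies $\|\tilde w-w\|\le\eta$, $\|\tilde u-u\|\le\eta$ and $\lambda\ge\eta$. Then $u\in U(\tilde u,\lambda)$, so that $g_{B,t}(\tilde w)\le g_{B,t}(u)$. $\square$

### 3.3 Definition of P-BAM

Given $\varepsilon\in(0,\frac12]$, let $J\ge1$ be the least integer with $6H_J\le\varepsilon$. For $0\le j<J$ put

$$\theta_j:=\frac15\Big(\frac1{(j+1)^2}+\frac1{(J-j)^2}+\frac1J\Big),\qquad \eta_j:=\frac{\theta_j}{20}\,2^{j-J}.$$

Then

$$\sum_{j<J}\theta_j\le1,\qquad \eta_j\le\tfrac12,\qquad 20H_j\eta_j=\theta_jH_J.\tag{6}$$

The algorithm keeps a dictionary $\mathcal D$, which is initially empty and is retained between calls. It branches only when it meets a new key. Otherwise it corrects a stored solution locally.

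**Algorithm 1: (P-BAM) Parametric branch-and-merge, procedure SOLVE$(B,t)$**

**Input:** a box $B$ of level $j$ and a parameter $t\in B_t$
**Output:** a pair $(x,z)\in B_x\times\mathbb R^k$

1. compute $P_B$;
2. **if** $j\ge J$ **then return** $\Phi_{B,t}(u^\star)$ for some $u^\star\in\operatorname{argmin}_U g_{B,t}$;
3. $\kappa:=\kappa_{\eta_j}(B,t)$;
4. **if** $\mathcal D$ has no entry for $(B,\kappa)$ **then**
5. &emsp;choose a parameter cube $B_t'\subseteq B_t$ of level $j+1$ that contains $t$;
6. &emsp;call SOLVE$(B_x'\times B_t',t)$ for all cubes $B_x'\subseteq B_x$ of level $j+1$;
7. &emsp;let $(x,z)$ be a returned pair with the least value $G(x,z,t)$;
8. &emsp;$\mathcal D[B,\kappa]:=\Phi_{B,t}^{-1}(x,z)$;
9. $w:=\mathcal D[B,\kappa]$;
10. **return** $\Phi_{B,t}(u^\star)$ for some $u^\star\in\operatorname{argmin}_{U(w,\eta_j)}g_{B,t}$;

The minima in lines 2 and 10 are attained by lower semicontinuity, possibly with the value $+\infty$. They involve $\phi$ only through $P_B$. By semialgebraic choice, a minimal point is given by a fixed semialgebraic map of $(a,\tau,w,\eta_j)$, with $a$ as in the proof of Lemma 3.4. Thus a call takes $O(1)$ steps, apart from its at most $2^n$ recursive calls.

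### 3.4 Correctness and complexity of P-BAM

At tolerance $\varepsilon$, a *query* is a pair $(Q,t)$ of a dyadic cube $Q\subseteq X$ with edge length at least $\varepsilon$ and a parameter $t\in T$. The case $Q=X$ is the full instance. If $Q$ has edge length $2^{-i}$, we answer the query by calling SOLVE on a box of level $\lfloor\alpha i\rfloor$ with $B_x=Q$ and $t\in B_t$. Such a box exists because $\alpha\ge1$.

**Theorem 3.5.** *Let $\phi$ satisfy Assumption 2.3b, let $G$ be semialgebraic and lower semicontinuous in $(x,z)$, and let $\varepsilon\in(0,\frac12]$. Then P-BAM answers any sequence of $M$ queries in $O(M+N(\varepsilon))$ steps in total. The answer to $(Q,t)$ is a pair $(x,z)$ with*

$$x\in Q,\qquad\|z-\phi(x,t)\|\le\varepsilon,\qquad G(x,z,t)\le\inf_{x'\in Q}G(x',\phi(x',t),t).\tag{7}$$

*Proof.* For $0\le j\le J$ let $\Theta_j:=\theta_j+\dots+\theta_{J-1}\in[0,1]$, with $\Theta_J=0$.

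*Part 1: Establish an invariant.*

We claim that every call of level $j\le J$ is well defined and returns a pair $(x,z)$ with $x\in B_x$ such that

$$\|z-\phi(x,t)\|\le(5+\Theta_j)H_J,\tag{8}$$

$$G(x,z,t)\le G(x',z',t)\quad\text{whenever }x'\in B_x,\ \|z'-\phi(x',t)\|\le(1-\Theta_j)H_J.\tag{9}$$

For $j=J$ this follows from (2) and line 2. Let $j<J$ and assume the claim for level $j+1$.

The entry $w$ read in line 9 is created by a call SOLVE$(B,t')$, possibly the current one, where $t'$ has the same key as $t$. The pair selected in line 7 of that call has defect at most $6H_J\le3H_j$ at $t'$. By (2), line 8 is well defined and gives $w\in U$. The cubes in line 6 cover $B_x$, so the induction hypothesis yields

$$e_{B,t'}(w)\le(5+\Theta_{j+1})H_J,\tag{10}$$

$$g_{B,t'}(w)\le g_{B,t'}(u')\quad\text{for all }u'\in U\text{ with }e_{B,t'}(u')\le(1-\Theta_{j+1})H_J.\tag{11}$$

Lemma 3.4b gives $\|\tau-\tau'\|\le\eta_j$. With (3) and (6) we obtain

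$$|e_{B,t}(u)-e_{B,t'}(u')|\le19H_j\eta_j\le\theta_jH_J\quad\text{whenever }\|u-u'\|\le2\eta_j.\tag{12}$$

The point $u^\star$ in line 10 is within distance $\eta_j$ of $w$. Hence (10) and (12) imply (8).

Now take $(x',z')$ as in (9). By (2) it equals $\Phi_{B,t}(u)$ for some $u\in U$. By (12), all $u'\in U(u,2\eta_j)$ satisfy

$$e_{B,t'}(u')\le(1-\Theta_j+\theta_j)H_J=(1-\Theta_{j+1})H_J.$$

Thus (11) gives the premise of (5). We conclude that $g_{B,t}(u^\star)\le g_{B,t}(u)$, which is (9).

*Part 2: Verify the answers.*

For a query of level $j\le J$, (7) follows from (8), from $6H_J\le\varepsilon$, and from (9) with $z'=\phi(x',t)$. For $j>J$ it follows directly from (2) and line 2.

*Part 3: Count the calls.*

Recursive calls are made only when a dictionary entry is created. The total number of calls is therefore at most $M+2^n|\mathcal D|$. There are $O(2^{\mu j})$ boxes of level $j$, so Lemma 3.4a gives

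$$|\mathcal D|=O\Big(\sum_{j<J}2^{\mu j}\eta_j^{-r}\Big)=O\Big(\sum_{j<J}2^{\mu j+r(J-j)}\theta_j^{-r}\Big).$$

- For $\mu>r$, use $\theta_j^{-1}\le5(J-j)^2$. The sum is at most $2^{\mu J}\sum_{i\ge1}2^{-(\mu-r)i}(5i^2)^r=O(2^{\mu J})$.
- For $\mu<r$, use $\theta_j^{-1}\le5(j+1)^2$. The sum is at most $2^{rJ}\sum_{j\ge0}2^{-(r-\mu)j}(5(j+1)^2)^r=O(2^{rJ})$.
- For $\mu=r$, use $\theta_j^{-1}\le5J$. The sum is $O(J^{r+1}2^{rJ})$.

Since $2^J=O(1/\varepsilon)$, each case gives $|\mathcal D|=O(N(\varepsilon))$. $\square$

We return to $P(t)$. Under Assumption 2.3, fix a constant $L\ge1$, independent of $\phi$, such that $F$ and $W$ are $L$-Lipschitz in $z$ on $\{\|z\|\le K+1\}$, and $f$ and $\omega$ are $L$-Lipschitz in $x$ and in $t$.

**Corollary 3.6.** *Let Assumption 2.3 hold, and fix $\rho\in(0,\frac12]$, $\delta:=L\rho$ and $b\in\mathbb R$. Any $M$ queries $(Q,t)$ at tolerance $\rho$ can be answered in $O(M+N(\rho))$ steps, uniformly in $b$. Each answer either certifies that no $x\in Q$ satisfies $\omega(x,t)\le b$, or is a point $\hat x\in Q$ with*

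$$\omega(\hat x,t)\le b+\delta,\qquad f(\hat x,t)\le f(x,t)+\delta\quad\text{for all }x\in Q\text{ with }\omega(x,t)\le b.$$

*Proof.* Let $G=F$ where $W\le b$, and $G=+\infty$ elsewhere. Apply Theorem 3.5 with tolerance $\rho$. If the returned pair has value $+\infty$, then (7) is the certificate. Otherwise, replacing $z$ by $\phi(\hat x,t)$ in the returned pair $(\hat x,z)$ changes $F$ and $W$ by at most $\delta$. $\square$

### 3.5 An explicit merging test for first-order data

The keys of Lemma 3.4 come from a general existence theorem. For the following subclass, function evaluations and rounding suffice, and no local correction is needed.

Let $\omega=\max\{\omega_1,\dots,\omega_q\}$, where each $\omega_l(x,\cdot)$ is a polynomial of bounded degree. Suppose that, after scaling, each $g\in\{f,\omega_1,\dots,\omega_q\}$ is $1$-Lipschitz in $x$ and satisfies

$$|g(x,t)-g(x',t)-g(x,t')+g(x',t')|\le\|x-x'\|\,\|t-t'\|.\tag{13}$$

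Fix $J\ge1$ and $\eta:=2^{-J}$. For a dyadic cube $Q\subseteq X$ with edge length $h=2^{-j}$ and center $x_Q$, use the key

$$\big(\lfloor ht/\eta\rfloor,\ \lfloor\bar\omega_1/\eta\rfloor,\dots,\lfloor\bar\omega_q/\eta\rfloor\big),$$

where $\bar\omega_l$ is the projection of $\omega_l(x_Q,t)$ onto $[-4h,4h]$.

For $j=J$, a call returns $x_Q$ if $\omega(x_Q,t)\le0$, and "none" otherwise. For $j<J$, it returns the result stored for $Q$ and the key of $t$. If there is no such entry, it first calls the $2^n$ subcubes. It then stores the returned point with the least value of $f(\cdot,t)$, or "none" if no point is returned.

**Proposition 3.7.** *Under these assumptions, $M$ calls with $Q=X$ take $O(M+J\,2^{J\max\{n,r\}})$ steps. Put $\delta_0:=(2J+1)2^{-J}$. A returned point $\hat x$ satisfies $\omega(\hat x,t)\le\delta_0$, and $f(\hat x,t)\le f(x,t)+\delta_0$ for all $x\in X$ with $\omega(x,t)\le-\delta_0$. The answer "none" occurs only if no such $x$ exists.*

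*Proof.* Put $\delta_j:=(2(J-j)+1)\eta$, so that $\delta_j\le2h$. We prove the assertion on the answers for cubes of edge length $2^{-j}$, with $\delta_j$ in place of $\delta_0$. For $j=J$ it follows from Lipschitz continuity.

Let $j<J$, and let the stored result stem from $t'$. Equal keys give $\|t-t'\|\le\eta/h$, so the left side of (13) is at most $\eta$ on $Q$. For each $l$ there are two cases.

- If neither $\omega_l(x_Q,t)$ nor $\omega_l(x_Q,t')$ is changed by the projection, then $|\omega_l(x,t)-\omega_l(x,t')|\le2\eta$ on $Q$.
- Otherwise, $\omega_l(\cdot,t)$ and $\omega_l(\cdot,t')$ have one common sign on $Q$, and absolute value at least $4h-\eta-h/2\ge3h$.

Consequently, for $x\in Q$,

$$\omega(x,t')\le\delta_{j+1}\ \Rightarrow\ \omega(x,t)\le\delta_j,\qquad \omega(x,t)\le-\delta_j\ \Rightarrow\ \omega(x,t')\le-\delta_{j+1}.$$

Differences of objective values on $Q$ change by at most $\eta$ between $t'$ and $t$. This completes the induction.

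The key is determined by the signs of $O(h/\eta)$ polynomials of bounded degree in $t$. These realize $O((h/\eta)^r)$ sign vectors [12, Sec. 6.2]. Hence the dictionary has $O(\sum_{j<J}2^{nj+r(J-j)})$ entries, which gives the bound. $\square$

## 4 Enclosures and bilevel problems

Section 4.1 constructs tables and lists, and Section 4.2 treats bilevel problems. Section 4.3 proves the lower bounds. Throughout, Assumption 2.3 holds and $\varepsilon\in(0,\frac12]$.

### 4.1 Tables and lists

Let $\rho$ be the largest integer power of two with $7L\rho\le\varepsilon$, and put $\delta:=L\rho$. Divide $T$ into dyadic cubes $T_i$ with edge length $\rho$ and centers $t_i$. Both $\rho^{-r}$ and $N(\rho)$ are $O(N(\varepsilon))$.

Apply Corollary 3.6 with $b=-3\delta$ to all queries $(X,t_i)$. If a point is returned, call it $y_i$ and put $c_i:=f(y_i,t_i)$. Otherwise choose any $y_i\in X$ and put $c_i:=+\infty$. This takes $O(N(\varepsilon))$ steps. The numbers $c_i$ provide a discarding test and an inclusion test.

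**Lemma 4.1.** *Let $s\in X$ and $t\in T_i$.*

*a) If $\omega(s,t)\le0$ and $\psi(y_i,s,t)\ge0$, in particular if $(s,t)\in\mathcal R$, then $\omega(s,t_i)\le\delta$ and $f(s,t_i)\le c_i+2\delta$.*

*b) If some $\hat x\in X$ satisfies $\|s-\hat x\|\le\rho$, $\omega(\hat x,t_i)\le2\delta$ and $f(\hat x,t_i)\le c_i+3\delta$, then $(s,t)\in\mathcal R^\varepsilon$.*

*Proof.* a) The bound on $\omega$ follows from Lipschitz continuity. For the bound on $f$ we may assume $c_i<\infty$. Then $\omega(y_i,t)\le-2\delta+\delta<0$, so $\psi(y_i,s,t)\ge0$ forces $f(s,t)\le f(y_i,t)$. Passing from $t$ to $t_i$ costs at most $\delta$ on each side.

b) We have $\omega(s,t)\le4\delta\le\varepsilon$ and $f(s,t)\le c_i+5\delta$. Let $x\in X$. If $\omega(x,t)\ge-\varepsilon$, then $\psi(x,s,t)\ge-\varepsilon$. Otherwise $\omega(x,t_i)\le-3\delta$, and Corollary 3.6 gives

$$c_i\le f(x,t_i)+\delta\le f(x,t)+2\delta.$$

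Thus $f(x,t)-f(s,t)\ge-7\delta\ge-\varepsilon$. $\square$

**Theorem 4.2.** *Under Assumption 2.3, an $\varepsilon$-table can be computed in $O(N(\varepsilon))$ steps. An $\varepsilon$-list $\mathcal O$ of distinct dyadic cubes with edge length $\rho$ can be computed in $O(N(\varepsilon)+|\mathcal O|\log(1/\varepsilon))$ steps.*

*Proof.* Lemma 4.1a, followed by Lemma 4.1b with $\hat x=s$, shows $\mathcal E\subseteq\mathcal R^\varepsilon$. So the pairs $(T_i,y_i)$ form an $\varepsilon$-table.

For the list, use Corollary 3.6 with $b=\delta$ and one new dictionary, shared by all $i$. For each $i$, run the following branch-and-bound procedure from $Q=X$.

Keep $Q$ if the query $(Q,t_i)$ returns a point $\hat x$ with $f(\hat x,t_i)\le c_i+3\delta$, and discard it otherwise. If $Q$ is kept, choose a dyadic cube $Q'\subseteq Q$ with edge length $\rho$ that contains $\hat x$. Add $Q'\times T_i$ to $\mathcal O$ unless it is already present. If $Q\ne Q'$, also process the $2^n$ subcubes of $Q$.

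By Lemma 4.1b, all boxes in $\mathcal O$ lie in $\mathcal R^\varepsilon$. If $(s,t)\in\mathcal R$ and $t\in T_i$, then Lemma 4.1a and Corollary 3.6 show that every processed cube containing $s$ is kept. Hence $(s,t)$ is covered.

Charge each kept cube $Q$ to its box $Q'\times T_i$. A box is charged at most $1+\log_2(1/\rho)$ times. The number of queries is therefore at most $\rho^{-r}+2^n(1+\log_2(1/\rho))|\mathcal O|$. $\square$

Here P-BAM acts as a bounding procedure whose error is $O(\varepsilon)$ regardless of the size of the box. We do not claim that $\mathcal O$ is a shortest list. It can have order $\varepsilon^{-(n+r)}$ elements when $\mathcal R$ has interior points, whereas the table always has $O(\varepsilon^{-r})$ entries.

### 4.2 Optimistic bilevel optimization problems

Consider

$$BL:\qquad\min_{x,t}\ f_0(x,t)\qquad\text{s.t.}\qquad\omega_0(x,t)\le0,\quad(x,t)\in\mathcal S,$$

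with infimum $v_{BL}$. We assume that $f_0$ and $\omega_0$ also have the form in Assumption 2.3a, and we enlarge $L$ accordingly.

**Theorem 4.3.** *Under these assumptions, $O(N(\varepsilon)\log(1/\varepsilon))$ steps suffice either to certify that $BL$ is infeasible, or to find a point with*

$$(x,t)\in\mathcal R^\varepsilon,\qquad\omega_0(x,t)\le\varepsilon,\qquad f_0(x,t)\le v_{BL}+\varepsilon.\tag{14}$$

*Proof.* Compute the numbers $c_i$ as in Section 4.1. For a level $\gamma\in\mathbb R$, move the leader's functions into the follower's constraint by setting

$$\omega^\gamma:=\max\{\omega,\ \omega_0,\ f_0-\gamma\}.$$

Apply Corollary 3.6 to $f$ and $\omega^\gamma$, with $b=\delta$, a new dictionary and all queries $(X,t_i)$. The number $\gamma$ is one of the constants in $G$, so this takes $O(N(\varepsilon))$ steps uniformly in $\gamma$. Call $\gamma$ *accepted* if some query returns a point $\hat x$ with $f(\hat x,t_i)\le c_i+3\delta$.

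If $\gamma$ is accepted, then $\omega^\gamma(\hat x,t_i)\le2\delta$. With Lemma 4.1b, this gives

$$(\hat x,t_i)\in\mathcal R^\varepsilon,\qquad\omega_0(\hat x,t_i)\le2\delta,\qquad f_0(\hat x,t_i)\le\gamma+2\delta.$$

Conversely, let $(s,t)$ be feasible for $BL$, with $f_0(s,t)\le\gamma$ and $t\in T_i$. Then $\omega^\gamma(s,t_i)\le\delta$, and Lemma 4.1a gives $f(s,t_i)\le c_i+2\delta$. Hence $\gamma$ is accepted. It follows that every rejected level is a lower bound for $v_{BL}$.

Let $A$ be a bound for $|f_0|$ that does not depend on $\phi$. If $A$ is rejected, then $BL$ is infeasible. Otherwise start from $[\gamma_-,\gamma_+]=[-A,A]$ and bisect. An accepted midpoint replaces $\gamma_+$, and a rejected midpoint replaces $\gamma_-$. Throughout, $\gamma_+$ is accepted and $\gamma_-\le v_{BL}$.

After $O(\log(1/\varepsilon))$ tests we have $\gamma_+-\gamma_-\le\delta$. The point found for $\gamma_+$ then has a leader's value of at most $v_{BL}+3\delta$ and satisfies (14). $\square$

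The number $f_0(x,t)-\varepsilon$ is always a valid lower bound for $BL$. If $\mathcal R=\mathcal S$, every cluster point of the computed points as $\varepsilon\downarrow0$ is a global solution. Without this identity, cluster points lie in $\mathcal R$ but need not lie in $\mathcal S$.

### 4.3 Lower bounds

We use the simplest format, in which the components of $\phi$ are the problem functions themselves. The first bound below is the standard hidden bump argument, cf. [15].

**Theorem 4.4.** *Let $\alpha\in[1,\infty)$ and $\beta\in[1,\infty]$, and let $\varepsilon$ be sufficiently small.*

*a) A deterministic algorithm that accesses $\phi$ only through its values needs $\Omega(\varepsilon^{-\mu})$ evaluations in the worst case to compute an $\varepsilon$-table, an $\varepsilon$-list, or a point with (14).*

*b) There is a linear problem for which every $\varepsilon$-table and every $\varepsilon$-list has $\Omega(\varepsilon^{-r})$ entries.*

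*Consequently, the worst-case cost of an $\varepsilon$-table is $\Theta(\varepsilon^{-\max\{\mu,r\}})$ for $\mu\ne r$. For $\mu=r$ it is $\varepsilon^{-r}$ up to a polylogarithmic factor.*

*Proof.* a) Divide $X$ and $T$ into equal cubes with edge lengths of order $C\varepsilon^{1/\alpha}$ and $C\varepsilon^{1/\beta}$, respectively. In the interior of each product box, place a rescaled copy of a fixed smooth nonpositive bump whose minimum $-2\varepsilon$ is attained at the center. For $\beta=\infty$, leave $T$ undivided and let the bumps be independent of $t$. If the constant $C$ is large enough, all bumps satisfy Assumption 2.3b. They have disjoint supports, and their number is $\Omega(\varepsilon^{-\mu})$.

Run the algorithm on $f\equiv0$, $\omega\equiv-1$. Suppose that it makes fewer evaluations than half the number of bumps. Then, over some parameter cube with center $t^0$, at least two supports contain no evaluation point. The output does not change if $f$ is replaced by either of these bumps.

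For a table, choose $i$ with $t^0\in T_i$, and take the one of the two bumps that vanishes at $(y_i,t^0)$. Then $(y_i,t^0)\in\mathcal E$, but $\min_x\psi(x,y_i,t^0)=-2\varepsilon$. This contradicts $\mathcal E\subseteq\mathcal R^\varepsilon$.

A list must cover $X\times T$ when $f\equiv0$, so it is wrong for either bump. For (14), let $f\equiv0$ and $\omega=\omega_0\equiv-1$, and run the algorithm on $f_0\equiv0$. Then replace $f_0$ by an undetected bump that vanishes at the output point.

b) Let $\bar t:=(t_1+\dots+t_r)/(2r)$, $f=x_1$ and $\omega=\bar t-x_1$. Then $\min_x\psi(x,s,t)=(\bar t-s_1)/2$. Hence

$$\mathcal R=\{s_1=\bar t\},\qquad\mathcal R^\varepsilon=\{-\varepsilon\le s_1-\bar t\le2\varepsilon\}.$$

The parameter parts of the boxes in an $\varepsilon$-list cover $T$, and $\bar t$ varies by at most $3\varepsilon$ on each of them. Their edges therefore have length at most $6r\varepsilon$, which gives the bound for lists.

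Let $(T_i,y)$ be an entry of an $\varepsilon$-table and $t\in T_i$. If $y_1\le\bar t$, then $\mathcal E$ contains a point $(s,t)$ with $s_1=1$, which is impossible for $\varepsilon<1/4$. So $y$ is feasible and $(y,t)\in\mathcal E$. This gives $\bar t<y_1\le\bar t+2\varepsilon$. Thus $\bar t$ varies by at most $2\varepsilon$ on $T_i$, and the same count applies.

The final assertion follows with Theorem 4.2. $\square$

## 5 Conclusions

For Hölder data in fixed dimension, an enclosure of the optimal point mapping by a table has two unavoidable costs. Reading the data takes order $\varepsilon^{-n/\alpha-r/\beta}$ steps, and writing the table takes order $\varepsilon^{-r}$ steps. P-BAM needs only their sum, apart from a polylogarithmic factor when they are equal. This holds with parameter-dependent constraints and without constraint qualifications, provided that the tolerance is imposed on the improvement function.

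The saving comes from sharing work between parameters. A box whose model error is $H_j$ carries, up to logarithmic factors, only $O((H_j/\varepsilon)^r)$ subproblems that need to be distinguished. As the boxes become more numerous, each has fewer subproblems.

Several questions remain open. We do not know whether the logarithmic factors are necessary, or whether the bilevel exponent can be lowered when $\mu<r$. A practical implementation would also need keys with moderate constants. Section 3.5 gives explicit keys for a class of first-order data, and explicit keys for second-order models would be a natural next step.

## References

[1] Agarwal, P.K., Aronov, B., Ezra, E., Zahl, J.: Efficient algorithm for generalized polynomial partitioning and its applications. SIAM Journal on Computing **50**(2), 760–787 (2021)

[2] Aggarwal, A., Klawe, M.M., Moran, S., Shor, P., Wilber, R.: Geometric applications of a matrix-searching algorithm. Algorithmica **2**, 195–208 (1987)

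[3] Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer (2006)

[4] Binyamini, G., Novikov, D.: The Yomdin–Gromov algebraic lemma revisited. Arnold Mathematical Journal **7**, 419–430 (2021)

[5] Brady, M.L.: A fast discrete approximation algorithm for the Radon transform. SIAM Journal on Computing **27**(1), 107–119 (1998)

[6] Candès, E., Demanet, L., Ying, L.: A fast butterfly algorithm for the computation of Fourier integral operators. Multiscale Modeling & Simulation **7**(4), 1727–1750 (2009)

[7] van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press (1998)

[8] da Fonseca, G.D., Mount, D.M.: Approximate range searching: The absolute model. Computational Geometry **43**(4), 434–444 (2010)

[9] Gromov, M.: Entropy, homology and semialgebraic geometry. Astérisque **145–146**, 225–240 (1987)

[10] Jacobs, M., Léger, F.: A fast approach to optimal transport: The back-and-forth method. Numerische Mathematik **146**, 513–544 (2020)

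[11] Lucet, Y.: Faster than the fast Legendre transform, the linear-time Legendre transform. Numerical Algorithms **16**, 171–185 (1997)

[12] Matoušek, J.: Lectures on Discrete Geometry. Springer (2002)

[13] Mitsos, A., Lemonidis, P., Barton, P.I.: Global solution of bilevel programs with a nonconvex inner program. Journal of Global Optimization **42**, 475–513 (2008)

[14] Morin, T.L., Marsten, R.E.: Branch-and-bound strategies for dynamic programming. Operations Research **24**(4), 611–627 (1976)

[15] Novak, E.: Deterministic and Stochastic Error Bounds in Numerical Analysis. Lecture Notes in Mathematics, vol. 1349. Springer (1988)

[16] Pila, J., Wilkie, A.J.: The rational points of a definable set. Duke Mathematical Journal **133**(3), 591–616 (2006)

[17] Schwarze, S., Stein, O.: A branch-and-bound algorithm for the computation of optimal point mappings of parametric optimization problems. Optimization Online (2026)

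[18] Schwarze, S., Stein, O.: The improvement function reformulation for graphs of minimal point mappings. Journal of Optimization Theory and Applications **208**(3), 99 (2026)

[19] Sharir, M., Agarwal, P.K.: Davenport–Schinzel Sequences and Their Geometric Applications. Cambridge University Press (1995)

[20] Yomdin, Y.: Volume growth and entropy. Israel Journal of Mathematics **57**, 285–300 (1987)

[21] Yomdin, Y., Comte, G.: Tame Geometry with Application in Smooth Analysis. Lecture Notes in Mathematics, vol. 1834. Springer (2004)
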